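# On the Minimax Regret of Sequential Inverse Filtering with Vector Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merhav, Ordentlich, Seroussi, and Weinberger illustrated loss functions with memory by the squared error between an observation and the scalar output of a two-tap filter driven by the actions. We determine the minimax regret for this loss within constant factors, relative to $\lambda\ge2$ generic experts and for all horizons $n\ge\max\{2,\ln\lambda\}$, when the actions are vectors in an arbitrary compact convex set. We assume only that the filter output is not constant and that the range of the observations exceeds its range by a margin. The regret is given by a deterministic formula involving the support function of the action space, and its order lies between $\ln\lambda$ and $n^{1/3}(\ln\lambda)^{2/3}$. Two inputs, each of which admits bounded regret when used alone, can jointly force the largest rate, and this happens on an open set of filters. For linearly independent taps and actions in an $\ell_p$ ball, $2<p<\infty$, the regret is of order $n^{(p-2)/(3p-2)}(\ln\lambda)^{2p/(3p-2)}$ if the individual input filters have finite, non-zero roots on both sides of the unit circle. For $1<p\le2$ it is of order $\ln\lambda$.

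**Index Terms:** Sequential decision, loss functions with memory, expert advice, inverse filtering, minimax regret, convex action spaces.

## 1 Introduction

In *sequential inverse filtering*, a decision maker feeds actions $b_1,b_2,\ldots$ to a known linear filter, aiming to match its output to observations $x_1,x_2,\ldots$. Merhav, Ordentlich, Seroussi, and Weinberger [1] proposed the two-tap version of this problem as an example of a loss function with memory. We study it for actions in a compact convex set $B\subset\mathbb R^d$ and observations in $[-1,1]$. Given taps $h_0,h_1\in\mathbb R^d$, the loss is

$$\ell(b_{t-1},b_t,x_t)=[x_t-u(b_t)-v(b_{t-1})]^2,\qquad u(b)=h_0\cdot b,\quad v(b)=h_1\cdot b. \tag{1}$$

The transfer function is $H(z)=h_0+h_1z$, where $z$ denotes a unit delay. We identify an action $b$ with the point $(u(b),v(b))$, so that the action space becomes a compact convex set $K$ in the plane. Throughout, we assume that for some $\sigma>0$,

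$$\max_K|u|+\max_K|v|\le1-\sigma,\qquad \operatorname{diam}K\ge\sigma. \tag{2}$$

The first condition leaves room for noise in the observations, and the second excludes a constant output.

At time $t$, each of $\lambda\ge2$ experts advises an action $b^i_t\in K$. An on-line strategy then selects $b_t\in K$, after which $x_t$ is revealed. The initial action $b_0$ is common to all. The *regret* is the cumulative loss of the strategy over $n$ steps, minus that of the best expert. The *minimax regret* $R_n$ is the smallest bound on the regret that a strategy can guarantee for all sequences of advice and observations. Since (1) is convex in the actions, randomization does not reduce the worst-case expected regret.

For any bounded loss, Theorem 1 of [1] gives $R_n=O(n^{2/3}(\ln\lambda)^{1/3})$. Schemes that switch experts rarely [2, 3, 4] reduce this bound to $O(\sqrt{n\ln\lambda})$, which is optimal for general losses. The memoryless squared error, however, admits regret $O(\ln\lambda)$ [5, 6]. This raises the question of how far the bound of [1] can be improved for its own example.

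Logarithmic regret in the presence of memory was obtained in [7] for losses that are strongly convex in the decision variable. For strongly convex functions of a filter output, Simchowitz [8] obtained logarithmic regret provided that the input can be stably recovered from the output. Neither condition holds for (1) when $d\ge2$. It is also shown in [8] that, for exp-concave losses, the memoryless regret plus the total movement of the decisions can be kept to order $n^{1/3}$, up to logarithmic and dimension factors, and in general no lower. That lower bound concerns a method of analysis, as (1) does not charge for movement. Thus, for $d\ge2$ and fixed $\lambda$, these results place $R_n$ anywhere between a constant and roughly $n^{1/3}$.

In this paper, we determine the order of $R_n$ for *every* $K$ satisfying (2). Let $\xi=(\ln\lambda)/n$. We define a quantity $M(\xi)$ through the second differences of the support function of $K$, and prove that for $n\ge\max\{2,\ln\lambda\}$,

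$$R_n\asymp(1+M(\xi))\ln\lambda. \tag{3}$$

Here $\asymp$ denotes equality within constant factors, which in (3) depend only on $\sigma$.

Formula (3) shows that the transfer function does not determine the regret. For example, let

$$H(z)=\tfrac18\,(2-z,\;1-2z). \tag{4}$$

Neither component vanishes on the unit circle, and $H$ itself vanishes nowhere. If only one input is used, or if $B$ is the unit disc, then $R_n\asymp\ln\lambda$. If $B=[-1,1]^2$, then $R_n\asymp n^{1/3}(\ln\lambda)^{2/3}$, and the same holds for all nearby filters. The $\ell_p$ balls between the disc and the square produce every exponent of $n$ between $0$ and $1/3$.

Curvature of the action space is known to accelerate memoryless linear prediction when the average loss vector stays away from zero [9, 10]. Here no such restriction is placed on the data. Moreover, a flat piece of the boundary need not be harmful: in (4), the damage is done by alternating between two of them.

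Our upper bound starts from minimax duality, as in [11], and offsets a martingale by a negative quadratic term, as in [12]. It also borrows the idea of a storage function from [13]. The main new step turns a deterministic storage function into one that is strongly convex in the predicted residual, so that it also controls random observations.

Section 2 defines $M(\xi)$ and proves the upper bound, for known and unknown horizons. Section 3 proves the lower bound. Section 4 evaluates (3) for symmetric action spaces, and gives an explicit strategy that is optimal in the main examples.

## 2 On-line strategies for convex action spaces

**Chains.** Let $\psi(a,a')=\max_{b\in K}[a\,u(b)+a'v(b)]$ be the support function of $K$. A point attaining this maximum is called a *maximizer for* $(a,a')$. For $0\le\tau\le1$, define

$$D(a,a';\tau)=\psi(a,(1+\tau)a')+\psi(a,(1-\tau)a')-2\psi(a,a').$$

This quantity is large when the boundary of $K$ has a long, nearly straight piece with normal $(a,a')$. It vanishes if $aa'=0$. If $b^\pm$ are maximizers for $(a,(1\pm\tau)a')$, then

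$$D(a,a';\tau)\le\tau a'\,[v(b^+)-v(b^-)]. \tag{5}$$

A *chain* of length $L\ge1$ consists of numbers $\rho_1,\ldots,\rho_{L+1}\in[-1,1]$, $\tau_1,\ldots,\tau_L\in(0,1]$, and $F>0$, such that

$$D(\rho_t,\rho_{t+1};\tau_t)\ge F\tau_t,\qquad1\le t\le L.$$

Its *value* is

$$\min\left\{\sum_{t=1}^L\rho_t^2,\ \ \frac{F}{\sum_{t=1}^L\tau_t},\ \ \frac{F}{\sqrt{L\xi}}\right\}. \tag{6}$$

We let $M(\xi)$ be the supremum of the values of all chains, and $M(\xi)=0$ if there are none.

The numbers $\rho_t$ describe residuals under which two experts can disagree for a long time, with both acting almost optimally. The three terms in (6) account, respectively, for the cost of the difference between their outputs, the cost of curvature, and the available time. By (5), $F\le2$, so that

$$M(\xi)\le\sup_L\min\{L,\,2/\sqrt{L\xi}\}\le(4/\xi)^{1/3}. \tag{7}$$

**General Approach.** We first study a deterministic system that records the discrepancy between an expert and an optimal strategy. Fix $\xi$ and let $T=1+M(\xi)$.

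A *state* is a pair $(a,v)\in[-1,1]\times[-2,2]$, and its *flux* is $f=av$. A *move* from $(a,v)$ to $(a',v')$ is given by a maximizer $b^\circ$ for $(a,a')$ and a point $b\in K$, such that $b-b^\circ=(u,v')$ for some $u$. With

$$y=u+v,\qquad c=-(au+a'v')\ge0,$$

the *cost* of the move is $y^2+c+\xi T$. The new flux $f'=a'v'$ satisfies

$$f'=f-ay-c,\qquad D(a,a';\tau)\ge\tau|f'|-c. \tag{8}$$

To obtain the inequality, bound one of the first two terms of $D$ from below by using $b$, and the other by using $b^\circ$, according to the sign of $f'$.

A *path* is a finite, possibly empty, sequence of consecutive moves, and its cost is the sum of their costs. Lemma 1 states that halving the flux is expensive.

**Lemma 1** *A path with successive fluxes $f_1,\ldots,f_{k+1}$ and $|f_{k+1}|\le|f_1|/2$ has cost at least $f_1^2/(32T)$.*

*Proof:* Assume $f_1\ne0$ and let $F=|f_1|/4\le1/2$. By truncating the path, we may assume that $|f_t|>2F$ for all $t\le k$. Suppose that the cost is less than $f_1^2/(32T)=F^2/(2T)$.

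Then $\sum_tc_t<F/4$, and (8) gives

$$\Big|\sum_{t=1}^ka_ty_t\Big|=\Big|f_1-f_{k+1}-\sum_{t=1}^kc_t\Big|\ge F.$$

By the Cauchy–Schwarz inequality, $\sum_{t\le k}a_t^2>2T$. Hence $L=k-1\ge1$ and $\sum_{t\le L}a_t^2>2T-1\ge T$.

For $t\le L$, set $\tau_t=c_t/F+F/(2TL)$. Then $\sum_t\tau_t<F/T\le1/2$, and by (8),

$$D(a_t,a_{t+1};\tau_t)\ge2F\tau_t-c_t\ge F\tau_t.$$

Finally, $L\xi T<F^2/(2T)$ implies $F/\sqrt{L\xi}>T$. We have found a chain of value at least $T>M(\xi)$, a contradiction. $\square$

The next lemma converts this property into a potential function.

**Lemma 2** *There is a function $P$ on the states with the following properties.*

*(a) For each $v$, $P(\cdot,v)$ has a Lipschitz derivative, $P(0,v)=\partial_aP(0,v)=0$, and $v^2/2\le\partial_a^2P\le5v^2$ almost everywhere.*

*(b) Every move satisfies $P(a,v)\le P(a',v')+2^{10}T(y^2+c+\xi T)$.*

*Proof:* Let

$$J(a,v)=\inf\{32T\cdot\text{cost}+4f_{\rm end}^2\},$$

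where the infimum is over all paths starting at $(a,v)$, and $f_{\rm end}$ is the final flux. Then

$$a^2v^2\le J(a,v)\le4a^2v^2. \tag{9}$$

The upper bound comes from the empty path. The lower bound is immediate for paths with $|f_{\rm end}|>|av|/2$, and follows from Lemma 1 for the others.

For $0<s\le1$, a move from $(a,v)$ to $(a',v')$ also defines a move from $(sa,v)$ to $(sa',v')$, with the same $y$ and with $c$ replaced by $sc$. Consequently, $J(sa,v)$ is non-decreasing in $s$, hence measurable, and

$$J(sa,v)\le J(sa',v')+32T(y^2+c+\xi T). \tag{10}$$

Define

$$Q(a,v)=\int_0^a(a-\alpha)\frac{J(\alpha,v)}{\alpha^2}\,d\alpha,\qquad P(a,v)=Q(a,v)-31\,Q\!\left(\tfrac a{16},v\right)+30\,Q\!\left(\tfrac a{32},v\right).$$

By (9), $v^2\le\partial_a^2Q\le4v^2$ almost everywhere. Thus $\partial_a^2P$ lies between $(1-\frac{124}{256})v^2$ and $4(1+\frac{30}{1024})v^2$, which proves (a).

The substitution $\alpha=sa$ gives

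$$P(a,v)=\int_0^1J(sa,v)\frac{g(s)}{s^2}\,ds,\qquad g(s)=(1-s)-31\left(\tfrac1{16}-s\right)_++30\left(\tfrac1{32}-s\right)_+.$$

Here $0\le g\le1$, and $g$ vanishes on $[0,1/32]$. The weight $g(s)/s^2$ is therefore non-negative and has integral at most $32$. Integrating (10) against it proves (b). $\square$

**Finite Horizon Case.** Theorem 1 gives the upper bound in (3).

**Theorem 1** *For all $n\ge1$ and $\lambda\ge2$,*

$$R_n\le2^{19}(1+M(\xi))\ln\lambda.$$

*Proof:* We use the minimax theorem of [14] in the following form. If a real function is convex and continuous in a variable ranging over a compact convex set, and concave in a second variable ranging over a convex set, then the minimum over the first commutes with the supremum over the second.

A strategy assigns a point of $K$ to each history, so the strategies form a compact convex set in the product topology. Let the second variable be a finitely supported distribution on the sequences of advice and observations. The expected regret satisfies the hypotheses. It therefore suffices to fix such a distribution, and to bound the expected regret of a strategy $b^\circ$ that minimizes the expected loss under it.

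Let $E_t$ denote expectation given the advice through time $t$ and the observations through time $t-1$. Define

$$r_t=x_t-u(b^\circ_t)-v(b^\circ_{t-1}),\qquad a_t=\tfrac12E_tr_t,\qquad a_t'=E_ta_{t+1},$$

with $r_{n+1}=a_{n+1}=0$. Then $|r_t|\le2$ and $|a_t|,|a'_t|\le1$. The first-order optimality condition, applied to each history of positive probability, says that $b^\circ_t$ is a maximizer for $(a_t,a'_t)$.

Fix an expert $i$ and write $b^i_t-b^\circ_t=(u_t,v_t)$, with $v_0=0$. The two actions define a move from $(a_t,v_{t-1})$ to $(a'_t,v_t)$, with associated quantities $y_t$ and $c_t$. Let

$$Z_t=(a_{t+1}-a'_t)v_t,\qquad V_t=E_tZ_t^2.$$

By (8), $a_ty_t=a_tv_{t-1}-a_{t+1}v_t+Z_t-c_t$. The first two terms telescope to zero, so the regret relative to expert $i$ is

$$G_i=\sum_t(2r_ty_t-y_t^2)=\sum_t\left[2(r_t-2a_t)y_t+4Z_t-4c_t-y_t^2\right]. \tag{11}$$

The increments $Z_t$ are the contribution of the memory, and we control them by Lemma 2. Let $P_t=P(a_t,v_{t-1})$ and $U_t=P_{t+1}-E_tP_{t+1}$. Parts (a) and (b) give, in turn,

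$$E_tP_{t+1}\ge P(a'_t,v_t)+\frac{V_t}4\ge P_t+\frac{V_t}4-2^{10}T(y_t^2+c_t+\xi T).$$

Sum over $t$ and use $P_1=P_{n+1}=0$. With $\beta=2^{-11}/T$, we obtain

$$\frac12\sum_t(y_t^2+c_t)\ge\beta\sum_t\left(\frac{V_t}4+U_t\right)-\frac{n\xi T}2.$$

Substitution in (11) yields

$$G_i-\frac{T\ln\lambda}2\le\sum_t\left(X_t-\frac{y_t^2}2-\frac{\beta V_t}4\right),\qquad X_t=2(r_t-2a_t)y_t+4Z_t-\beta U_t. \tag{12}$$

By Lemma 2(a), $0\le P\le10$ and $|\partial_aP|\le10|v|$, whence $E_tU_t^2\le100V_t$. Since $|y_t|\le2$ and $|Z_t|\le4$, it follows that

$$E_tX_t=0,\qquad|X_t|\le33,\qquad E_tX_t^2\le3(16y_t^2+16V_t+V_t)\le51(y_t^2+V_t).$$

Take $\eta=\beta/204$. The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, gives

$$E_te^{\eta X_t}\le\exp\{\eta(y_t^2/2+\beta V_t/4)\}.$$

Iterating this bound in (12), we get $E\exp\{\eta(G_i-\frac12T\ln\lambda)\}\le1$ for every $i$. Summing over the experts and applying Jensen's inequality,

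$$E\max_iG_i\le\frac{\ln\lambda}\eta+\frac{T\ln\lambda}2\le2^{19}T\ln\lambda.\qquad\square$$

**Infinite Horizon Case.** Knowledge of $n$ affects only the constant.

**Theorem 2** *For each $\lambda\ge2$, a single strategy has regret at most $2^{22}(1+M(\xi))\ln\lambda$ at every time $n$.*

*Proof:* A minimax strategy for horizon $N$ has regret at most $R_N+4$ at all earlier times. Indeed, any prefix can be continued with a common constant advice and the matching observations, at a further loss of at most $4$ to each expert.

The numbers $T_n=1+M((\ln\lambda)/n)$ are non-decreasing. For $j\ge0$, let $N_j=\sup\{n:T_n\le2^j\}$, with $N_j=0$ if this set is empty. There is a strategy whose regret is at most $2^{19+j}\ln\lambda+4$ at all times up to $N_j$. If $N_j=\infty$, this follows by compactness of the set of strategies.

Run these strategies successively, the $j$-th one for $N_j$ steps. Each restart changes one loss of the strategy, and one of each expert, by at most $4$. If time $n$ falls in segment $j$, then $T_n>2^{j-1}$. The regret is therefore at most

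$$\sum_{i=0}^j(2^{19+i}\ln\lambda+12)\le2^{22}T_n\ln\lambda.\qquad\square$$

## 3 A matching lower bound

In this section, a chain is converted into a set of experts and a distribution on the observations. The experts are fixed sequences of actions, which may be disclosed to the strategy in advance.

**Theorem 3** *There is a constant $c_\sigma>0$, depending only on $\sigma$, such that for all $\lambda\ge2$ and $n\ge\max\{2,\ln\lambda\}$,*

$$R_n\ge c_\sigma(1+M(\xi))\ln\lambda.$$

*Proof:* We first show that

$$R_n\ge\frac{\sigma^2}{192}\ln\lambda. \tag{13}$$

Use $k=\min\{\lfloor\log_2\lambda\rfloor,\lfloor n/2\rfloor\}\ge(\ln\lambda)/3$ disjoint pairs of consecutive time instants. Index the experts by $k$ bits, duplicating experts if necessary. At the first instant of pair $j$, an expert advises one of two points $b^\pm$ according to its $j$-th bit. At all other instants, it advises $b_0$. The observations are the outputs of a uniformly drawn expert, so the best expert has zero loss.

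Condition on the first $j-1$ bits. The first action of the strategy in pair $j$ does not depend on bit $j$. Let $W=\max_Ku-\min_Ku$. If $W\ge\sigma/4$, choose $b^\pm$ to attain these extremes. The two equally likely errors at the first instant then differ by $W$. If $W<\sigma/4$, choose $b^\pm$ at distance at least $\sigma$. The two possible errors at the second instant then differ by at least $|v(b^+)-v(b^-)|-W\ge\sigma/2$. In both cases, each pair contributes an expected loss of at least $\sigma^2/64$, which proves (13).

Let $\kappa=2^{-10}\sigma$. In view of (13), it suffices to show that a chain of value $T\ge2/\kappa$ implies $R_n\ge2^{-18}\sigma^2T\ln\lambda$. Such a chain has $T\ge4$ and $\sum_t\tau_t\le F/T\le1/2$, and all its entries $\rho_t$ are non-zero.

*The base sequence.* A block consists of the instants $0,1,\ldots,L+1$. Define

$$\pi_t=\prod_{s=1}^{t-1}(1-\tau_s)\in[\tfrac12,1],\qquad\tilde\rho_t=\pi_t\rho_t\qquad(1\le t\le L+1),$$

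and $\tilde\rho_0=\tilde\rho_{L+2}=0$. The base action $b^\circ_t$ is a maximizer for $(\tilde\rho_t,\tilde\rho_{t+1})$. For $1\le t\le L$, it is thus a maximizer for $(\rho_t,(1-\tau_t)\rho_{t+1})$.

For these $t$, let $b^\circ_t+(\Delta u_t,\Delta v_t)$ be a maximizer for $(\rho_t,(1+\tau_t)\rho_{t+1})$. By (5), $\rho_{t+1}\Delta v_t\ge F$. The two maximizing properties give

$$\rho_t\Delta u_t=-\theta_t\,\rho_{t+1}\Delta v_t\quad\text{for some }\theta_t\in[1-\tau_t,1+\tau_t].$$

By convexity,

$$b^\circ_t+f\,(-\theta_t/\rho_t,\ 1/\rho_{t+1})\in K\qquad\text{for all }0\le f\le F. \tag{14}$$

*The deviating sequence.* Let $t_0$ be the first index for which $T_1=\sum_{t\le t_0}\rho_t^2\ge T/2$. Then $T_2=\sum_{t_0<t\le L}\rho_t^2\ge T/2-1\ge T/4$. Define $\chi_0=0$ and

$$\chi_t-\chi_{t-1}=\begin{cases}F\rho_t^2/(2T_1),&1\le t\le t_0,\\-F\rho_t^2/(2T_2),&t_0<t\le L.\end{cases}$$

Thus $\chi_t$ rises to $F/2$ at $t_0$ and returns to zero at $L$.

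Let $\Theta_t=\prod_{s=1}^t\theta_s\in[\frac12,2]$. At instants $1\le t\le L$, the deviating sequence uses the action (14) with $f=f_t=\chi_t/\Theta_t\in[0,F]$. At the other instants it agrees with the base sequence. The difference $y_t$ between their outputs vanishes outside $1\le t\le L$. Within this range, with $f_0=0$,

$$\rho_ty_t=f_{t-1}-\theta_tf_t=\frac{\chi_{t-1}-\chi_t}{\Theta_{t-1}}.$$

It follows that

$$\sum_ty_t^2\le F^2\left(\frac1{T_1}+\frac1{T_2}\right)\le\frac{6F^2}T,\qquad\sum_{t>t_0}\tilde\rho_ty_t\ge\frac F8. \tag{15}$$

Moreover, summation by parts gives

$$\sum_t\tilde\rho_ty_t=\sum_{t=1}^Lf_t\pi_t(1-\tau_t-\theta_t)\ge-2F\sum_t\tau_t\ge-\frac{2F^2}T. \tag{16}$$

*The observations.* Concatenate blocks, and draw an independent uniform sign $\varepsilon$ for each. Within a block, let $x_t$ be the output of the base sequence plus the residual

$$r_t=\frac\sigma2\,\tilde\rho_t\left(1+\varepsilon\mathbf 1\{t>t_0\}\right).$$

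After the last block, the residuals are zero, and the base sequence and all experts use $b_0$. By (2), $|x_t|\le1$.

At instant $t$ of a block, the conditional mean of $(r_t,r_{t+1})$ given the past is a non-negative multiple of $(\tilde\rho_t,\tilde\rho_{t+1})$. The multiple is $\sigma/2$ for $t\le t_0+1$, and $\sigma(1+\varepsilon)/2$ afterwards. By convexity, the loss of any strategy minus that of the base sequence is at least

$$-2\sum_t(r_t,r_{t+1})\cdot(b_t-b^\circ_t),$$

where the sum extends over the whole horizon and $r_{n+1}=0$. Since $b^\circ_t$ is a maximizer for the conditional mean, this expression has non-negative expectation. Hence no strategy improves on the base sequence in expectation.

On the other hand, by (15) and (16), deviating in one block lowers the loss by

$$\sum_t(2r_ty_t-y_t^2)\ge\varepsilon g-\frac{8F^2}T,$$

where $g\ge\sigma F/8$ is the same constant for all blocks.

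*The experts.* Take $k=\lfloor\log_2\lambda\rfloor$ groups, each of $N=\lfloor(\kappa T/F)^2\rfloor$ blocks. Since $F\le2$, we have $\kappa T/F\ge1$, and therefore $\sqrt N\ge\kappa T/(2F)$. By (6), $LT^2/F^2\le1/\xi$. The total length is thus

$$kN(L+2)\le3k\kappa^2/\xi\le n.$$

For each subset of the groups, include an expert that deviates exactly in the blocks of those groups.

A sum $S$ of $N$ uniform signs satisfies $ES^2=N$ and $ES^4\le3N^2$. Hölder's inequality then gives $E|S|\ge\sqrt{N/3}$, so $ES_+\ge\sqrt N/4$. The best expert chooses the better option in each group, and consequently

$$R_n\ge k\left(\frac{\sigma F\sqrt N}{32}-\frac{8NF^2}T\right)\ge kT\left(\frac{\sigma\kappa}{64}-8\kappa^2\right)=2^{-17}\sigma^2kT.$$

Since $k\ge(\ln\lambda)/2$, the proof is complete. $\square$

Theorems 1 and 3 establish (3). By (7), the order of $R_n$ always lies between $\ln\lambda$ and $n^{1/3}(\ln\lambda)^{2/3}$.

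## 4 Regret rates for symmetric action spaces

In this section, $K=-K$ and $n\ge\max\{2,\ln\lambda\}$. Constants may depend on $K$, but not on $n$ or $\lambda$.

If $B$ is the unit ball of a norm, then $\psi(1,z)$ is the dual norm of $H(z)$. We measure the smoothness of this function on the *real* line by

$$\omega(z,\tau)=\frac{D(1,z;\tau)}{\max\{1,|z|\}}.$$

By symmetry, $D(a,a';\tau)=\max\{|a|,|a'|\}\,\omega(a'/a,\tau)$ for $a\ne0$. Theorem 4 shows that smoothness on one side of $|z|=1$, with a margin, suffices for a fast rate, whereas singularities on both sides force a slow one.

**Theorem 4** *Let $1\le q\le2$.*

*(a) Suppose that, for some $\gamma>1$, the bound $\omega(z,\tau)\le C\tau^q$ holds for all $0<\tau\le1$ throughout one of the two regions $\{|z|\le\gamma\}$ and $\{|z|\ge1/\gamma\}$. Then $R_n/n=O(\xi^{2q/(2+q)})$.*

*(b) Suppose that there are real numbers $z_1,z_2$ with $0<|z_1|\le1\le|z_2|$, and $c>0$, such that $\omega(z_j,\tau)\ge c\tau^q$ for $j=1,2$ and all $0<\tau\le1$. Then $R_n/n=\Omega(\xi^{2q/(2+q)})$.*

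*Proof:* By (3), we need to compare $1+M(\xi)$ with $\xi^{-(2-q)/(2+q)}$.

For (a), consider a chain of value $T$. Call an index $t$ *smooth* if $\rho_{t+1}/\rho_t$ lies in the given region, and let $N$ be the number of smooth indices. Set $s=1$ for the first region and $s=-1$ for the second. Then, for every $t$,

$$s(\rho_{t+1}^2-\rho_t^2)\ge(1-\gamma^{-2})\rho_t^2-2\cdot\mathbf 1\{t\text{ is smooth}\}.$$

Summation gives $1\ge(1-\gamma^{-2})T-2N$. Thus, either $T$ is bounded by a constant, or $N=\Omega(T)$.

In the latter case, some smooth index has $\tau_t\le F/(TN)=O(F/T^2)$. At that index $F\le C\tau_t^{q-1}$, whence

$$F^{2-q}\,T^{2(q-1)}=O(1).$$

Since $L\ge T$, (6) also gives $F\ge T^{3/2}\xi^{1/2}$. Therefore $T^{2+q}\xi^{2-q}=O(1)$, as required.

For (b), start from $\rho_1=1$. Let $\rho_{t+1}=z_2\rho_t$ if $|z_2\rho_t|\le1$, and $\rho_{t+1}=z_1\rho_t$ otherwise. Then $|z_1/z_2|\le|\rho_t|\le1$ for all $t$. We obtain a chain by taking

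$$L=\lceil\xi^{-(2-q)/(2+q)}\rceil,\qquad\tau_t=\tau=\xi^{2/(2+q)},\qquad F=c\,|z_1/z_2|\,\tau^{q-1}.$$

Each of the three terms in (6) is of order $L$. $\square$

Call a finite set $\mathcal Z$ of non-zero real numbers *mixed* if it contains a point with $|z|\le1$ and a point with $|z|\ge1$. If $\mathcal Z$ is not mixed, then one of the regions in Theorem 4(a) is at positive distance from $\mathcal Z$ for a suitable $\gamma$.

**Example 1.** Let $B$ be a symmetric polytope. Then $\psi(1,z)$ is an affine function plus a finite sum $\sum_jc_j|z-z_j|$ with $c_j>0$. The vectors $(1,z_j)$ are normal to edges of $K$. Let $\mathcal Z$ consist of the non-zero $z_j$. We have

$$D(1,z;\tau)=2\sum_jc_j\,(\tau|z|-|z-z_j|)_+.$$

Thus $\omega=O(\tau)$ everywhere, and $\omega\asymp\tau$ on $\mathcal Z$. On any set at positive distance from $\mathcal Z$, $\omega$ vanishes for all sufficiently small $\tau$, so it is $O(\tau^2)$. Theorem 4 gives a dichotomy:

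$$R_n\asymp\begin{cases}n^{1/3}(\ln\lambda)^{2/3}&\text{if }\mathcal Z\text{ is mixed},\\\ln\lambda&\text{otherwise.}\end{cases}$$

For $B=[-1,1]^d$, we have $\psi(1,z)=\sum_j|h_{0j}+h_{1j}z|$, and

$$\mathcal Z=\{-h_{0j}/h_{1j}:\ h_{0j}h_{1j}\ne0\} \tag{17}$$

is the set of non-zero roots of the individual input filters. For the filter (4), $\mathcal Z=\{2,\frac12\}$ is mixed and remains so under small perturbations. Neither root alone forms a mixed set. If the $2d$ coefficients are independent standard Gaussian variables, jointly rescaled to satisfy (2), then the larger rate occurs with probability $1-2^{1-d}$.

**Example 2.** Let $B$ be the unit ball of $\ell_p$, $1<p<\infty$, and let $h_0,h_1$ be linearly independent. With $\mathcal Z$ as in (17),

$$R_n\asymp\begin{cases}n^{\frac{p-2}{3p-2}}\,(\ln\lambda)^{\frac{2p}{3p-2}}&\text{if }p>2\text{ and }\mathcal Z\text{ is mixed},\\\ln\lambda&\text{otherwise.}\end{cases} \tag{18}$$

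To prove (18), let $q=p/(p-1)$, so that $\psi(a,a')=\|ah_0+a'h_1\|_q$. Normalize $\max\{|a|,|a'|\}=1$ and put $z=a'/a$. By linear independence, $\psi(a,a')$ is bounded away from zero. Concavity of $x^{1/q}$ then gives

$$\omega(z,\tau)\le C\sum_j\left(|\alpha_j+\tau\beta_j|^q+|\alpha_j-\tau\beta_j|^q-2|\alpha_j|^q\right),$$

where $\alpha_j=ah_{0j}+a'h_{1j}$ and $\beta_j=a'h_{1j}$. Each summand is $O(\tau^{\min\{q,2\}})$. It is $O(\tau^2)$ when $|\beta_j|=O(|\alpha_j|)$, which holds for all $j$ on any set at positive distance from $\mathcal Z$.

Conversely, let $z\in\mathcal Z$ be the root of coordinate $j$. Reverse the sign of that coordinate in $H((1-\tau)z)$ and apply the triangle inequality. This gives

$$\frac{\|H((1+\tau)z)\|_q+\|H((1-\tau)z)\|_q}2\ge\left(\|H(z)\|_q^q+\tau^q|zh_{1j}|^q\right)^{1/q},$$

so $\omega(z,\tau)=\Omega(\tau^q)$. Theorem 4 now yields (18), since $2q/(2+q)=2p/(3p-2)$.

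**Example 3.** A general action space need not have a regret exponent. Take $\lambda=2$ and $b_0=0$. Consider the symmetric sets $K$ that satisfy (2) for some $\sigma$, with the Hausdorff metric. They form an open subset of a complete metric space. For fixed $n$, $R_n$ is continuous in $K$, since a strategy can be transferred to a nearby set by replacing advice and actions with nearest points.

Polygons with mixed $\mathcal Z$ are dense, as two short segments can be added to any polygon. Sets whose support function is twice continuously differentiable away from the origin are also dense, by smooth averaging over small rotations. These have bounded regret, by Theorem 4(a) with $q=2$.

Hence, for every $\epsilon>0$ and $N$, the condition "$R_n>n^{1/3-\epsilon}$ for some $n\ge N$" defines an open dense family of sets, and so does "$R_n<n^\epsilon$ for some $n\ge N$." By Baire's theorem, together with (3) and (7), a residual family of sets $K$ satisfies

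$$\liminf_{n\to\infty}\frac{\ln R_n}{\ln n}=0,\qquad\limsup_{n\to\infty}\frac{\ln R_n}{\ln n}=\frac13.$$

**An Explicit Strategy.** Theorem 1 proves existence without giving an efficient algorithm. When the smoothness bound holds for all $z$, a modification of the weighted average scheme of [15] attains the same rate.

Let $w_t^i$ be proportional to $e^{-\eta\mathcal L^i_{t-1}}$ and sum to one over $i$, where $\mathcal L^i_{t-1}$ is the loss of expert $i$ through time $t-1$. Set $w_0=w_1$. At time $t$, select the point of $K$ nearest to

$$\Big(\sum_iw^i_{t-1}\,u(b^i_t),\ \ \sum_iw^i_t\,v(b^i_t)\Big). \tag{19}$$

The weights are staggered so that the two contributions to each output are averaged in the same way. The point (19) may lie outside $K$, and curvature limits its distance from $K$.

**Theorem 5** *Let $1\le q\le2$, and suppose that $\omega(z,\tau)\le C\tau^q$ for all real $z$ and $0<\tau\le1$. Take $\eta=\eta_0\,\xi^{(2-q)/(2+q)}$, where $0<\eta_0\le1/100$ is a sufficiently small constant. Then the normalized regret of this strategy is $O(\xi^{2q/(2+q)})$.*

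*Proof:* Let $\bar y_t$ and $s_t^2$ be the mean and variance of the experts' outputs at time $t$ under $w_t$, with $s_0=0$. The loss lies in $[0,4]$ and is $4$-Lipschitz in the output. Under $w_t$, the experts' losses $\ell^i_t$ therefore have mean $(x_t-\bar y_t)^2+s_t^2$ and variance at most $16s_t^2$. Hence

$$\ln\sum_iw^i_te^{-\eta\ell^i_t}\le-\eta\left[(x_t-\bar y_t)^2+s_t^2\right]+16\eta^2s_t^2.$$

Summing over $t$ gives

$$\sum_t(x_t-\bar y_t)^2-\min_i\mathcal L^i_n\le\frac{\ln\lambda}\eta-(1-16\eta)\sum_ts_t^2. \tag{20}$$

Write $w^i_t=w^i_{t-1}(1+\delta_i)$, and let $E$ denote averaging under $w_{t-1}$. Then

$$E\delta_i=0,\qquad|\delta_i|\le1,\qquad(E\delta_i^2)^{1/2}\le4\eta e^{4\eta}s_{t-1}\le5\eta s_{t-1}.$$

For a unit vector $(a,a')$, its inner product with (19) is at most $E\psi(a,(1+\delta_i)a')$. By Jensen's inequality, $E\psi(a,(1-\delta_i)a')\ge\psi(a,a')$. The distance $e_t$ from (19) to $K$ thus satisfies

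$$e_t\le\sup_{a^2+a'^2=1}E\,D(a,a';|\delta_i|)\le C(5\eta s_{t-1})^q.$$

With $e_0=0$, the actual output at time $t$ is within $e_t+e_{t-1}$ of the $w_{t-1}$-average of the experts' outputs. By the Cauchy–Schwarz inequality and $w^i_{t-1}\le e^{4\eta}w^i_t$, this average is within $6\eta s_{t-1}s_t$ of $\bar y_t$. Adding four times these errors to (20), and using $40\eta\le1/2$, bounds the regret by

$$\frac{\ln\lambda}\eta+\sum_t\left[8C(5\eta s_t)^q-\frac{s_t^2}2\right].$$

For $q<2$, each summand is at most $O(\eta^{2q/(2-q)})$. For $q=2$, each is non-positive when $\eta_0$ is small. Substituting $\eta$ completes the proof. $\square$

This strategy has optimal order in all the cases of Examples 1 and 2 in which the regret grows with $n$, and in Example 2 for $1<p\le2$.

**Discussion.** For the inverse filtering loss under (2), the normalized bound $O(\xi^{1/3})$ of [1] can always be improved to $O(\xi^{2/3})$. How much further it can be improved is determined by $M(\xi)$.

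A strategy that forms convex combinations of the advice is a special case of the strategies covered by Theorem 3. Hence the filter (4) with $B=[-1,1]^2$ shows that the recoverability assumption in the logarithmic regret theorem of [8] cannot be dropped. Nor can it be replaced by the requirement that the transfer function have no zeros. With the disc as action space, the same filter has regret $O(\ln\lambda)$ even though its input cannot be recovered.

Our lower bound concerns generic experts, and does not address the finite-state classes of [1] with a fixed number of states. We also leave open the corresponding characterization for longer filters and for vector observations. There the predicted residual is a vector, whereas the construction in Lemma 2 is one-dimensional.
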